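# DUALITY GAPS IN SYMMETRIC CONCAVE VECTOR OPTIMIZATION OVER NONREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

Even, concave, coercive problems with $m$ objectives, bounded on bounded sets, and a linear constraint with $d$-dimensional kernel are studied on a separable Banach space $X$ with $\dim X^{**}/X=k\ge1$. The greatest possible dimension of a subspace of feasible right-hand sides whose nonzero points all have a duality gap is shown to be $mk+(m-1)d$. If this number is infinite, a gap can occur at every nonzero feasible right-hand side.

## 1. INTRODUCTION

Strong duality in the nonconvex theory of Tran Quoc Chien [1] rests on upper semicontinuity of the perturbation function. Theorem 2.8 of [1] establishes this property for weakly upper semicontinuous coercive problems on a reflexive Banach space. We ask how much of that theorem remains without reflexivity. For general objectives it can fail at every perturbation (Example 2.4). For even concave objectives under a linear constraint $Ax=b$, such as the simultaneous minimization of several norms, a definite part remains, and we determine it.

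Let $k=\dim X^{**}/X\ge1$, let $m<\infty$ be the dimension of the objective space, let $d=\dim\ker A$, and put
$$\kappa=mk+(m-1)d\qquad(0\cdot\infty=0).$$
For the symmetric problems of Definition 2.1 we prove the following.

* If $\kappa<\infty$, every $(\kappa+1)$-dimensional subspace of $A(X)$ contains a nonzero point at which strong duality holds (Theorem 3.1).
* If moreover $X$ is separable, $\kappa+1$ cannot be replaced by $\kappa$ (Theorem 3.2).
* If $X$ is separable and $\kappa=\infty$, some problem with $\dim A(X)=\infty$ has a gap at every nonzero $b\in A(X)$ (Theorems 4.2 and 4.4).

No basic function continuous at the origin closes these gaps. In particular, on a separable space the last phenomenon occurs with one objective exactly when $X$ is not quasi-reflexive, that is, when $k=\infty$. With two or more objectives it occurs exactly when $X$ is not reflexive.

The relation between zero gap and semicontinuity is well known, see [10]. Zălinescu [11] gives a conic linear program whose value function is nowhere semicontinuous on its domain, but that program is not coercive. The closest results for norms concern total subspaces of $X^*$. Davis and Lindenstrauss [3] proved that a total nonnorming subspace exists exactly when $k=\infty$, and Ostrovskii [8] characterized the separable spaces admitting a total subspace which norms no infinite-dimensional subspace. These results express the failure of a uniform estimate and leave open whether some vector is normed exactly. Corollary 4.3 is their pointwise counterpart under renorming. We know of no earlier version of it or of the formula for $\kappa$.

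Some methods are borrowed. Theorem 3.1 follows the antipodal argument of Krein, Krasnosel'skii and Milman, who treated one norm (see [7], Lemma 2.c.8). The small perturbation of the identity in Theorem 4.2 is a known way of producing total subspaces, see [9]. The convexity argument in Lemma 4.1 is a form of Hartman's composition principle [5].

All spaces are real. Throughout, $V$ has dimension $m$, $1\le m<\infty$, and is ordered by a closed pointed convex cone $V_+$ with nonempty core. We write $v\leqq w$ if $w-v\in V_+$, and $v<w$ if $w-v\in\operatorname{cor}V_+$. Suprema and infima are taken in the weak sense: $\operatorname{Sup}S$ and $\operatorname{Inf}S$ are the boundaries of $S-V_+$ and $S+V_+$. We fix $e\in\operatorname{cor}V_+$ and put
$$\Lambda=\{\lambda\in V^*\mid \lambda\ge0\text{ on }V_+,\ \lambda(e)=1\}.$$
This set is compact and convex, and the cone it generates has nonempty interior.

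## 2. SYMMETRIC PROBLEMS AND THEIR PERTURBATIONS

**2.1. Definition.** A *symmetric problem* on a Banach space $X$ is a pair $(A,f)$, where $A$ is a bounded linear operator from $X$ into a Banach space $Q$, and $f\colon X\to V$ is

* even and bounded on bounded sets;
* concave, i.e. $\lambda f$ is concave for all $\lambda\in\Lambda$;
* upper coercive, i.e. $\{x\mid f(x)\not\leqq v\}$ is bounded for every $v\in V$.

Such an $f$ is continuous and bounded above. For $b\in A(X)$ we consider
$$(\mathrm P_b)\qquad \text{Max-Sup}\ \{f(x)\mid Ax=b\}.$$
The perturbed objective is $\phi_b(x,q)=f(x)$ if $Ax=b+q$, and $-\infty$ otherwise. The perturbation function is $h_b(q)=\operatorname{Sup}\phi_b(X,q)$.

The coercivity and semicontinuity hypotheses of [1], Theorem 2.8, hold for $\phi_b$. Indeed, the graph of $A$ is weakly closed and each $\lambda f$ is weakly upper semicontinuous. By coercivity and the compactness of $\Lambda$, only finitely many $\lambda$ need be checked for a given tolerance.

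For a basic function $\psi\colon Q\times Y\to V$ with $\psi(0,y)=0$, the set of dual values in [1] is
$$D_b=\{v\in V\mid \exists y\in Y\ \ \forall x\in X\colon\ v+\psi(Ax-b,y)\not<f(x)\}.$$
*Strong duality* means that $h_b(0)=\operatorname{Inf}D_b$.

**2.2. Definition.** A point $b\in A(X)$ is *stable* if $h_b$ is upper semicontinuous at $0$ in the sense of [1], that is,
$$\forall\varepsilon>0\ \ \exists\delta>0\ \ \forall\,\|q\|<\delta\ \ \forall v\in h_b(q)\ \ \exists v_0\in h_b(0)\colon\ v\leqq v_0+\varepsilon e .$$
Otherwise $b$ is *singular*.

Put $\sigma_\lambda(q)=\sup\{\lambda f(x)\mid Ax=q\}$.

**2.3. Lemma.** For a symmetric problem and $b\in A(X)$ the following are equivalent:

(i) $b$ is stable;

(ii) $\sigma_\lambda$ is upper semicontinuous at $b$ for every $\lambda\in\Lambda$;

(iii) strong duality holds for $\psi(q,y)=y\|q\|e$, $y\ge0$;

(iv) strong duality holds for some basic function such that every $\psi(\cdot,y)$ is continuous at $0$.

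*Proof.* Put $S=\{f(x)\mid Ax=b\}$ and $H=\operatorname{cl}(S-V_+)$. The set $H$ is convex and bounded above, its interior is $S-\operatorname{cor}V_+$, and its boundary is $h_b(0)$. By separation,
$$H=\{v\mid\lambda(v)\le\sigma_\lambda(b)\ \ \forall\lambda\in\Lambda\}.$$
Let $K$ be the set of all limits $\lim f(x_n)$ with $Ax_n\to b$. We show that each condition is equivalent to $K\subset H$.

If $f(x_n)\not\leqq v$ for a fixed $v$, then $(x_n)$ is bounded, so $(f(x_n))$ has a convergent subsequence. Applied with $v\in S$, this shows that $K\subset H$ is equivalent both to (ii) and to
$$\forall\varepsilon>0\ \ \exists\delta>0\colon\quad\|Ax-b\|<\delta\ \Rightarrow\ f(x)\in H+\varepsilon e.\tag{2.3.1}$$
Moving in the direction $e$, one sees that every point of $H$ lies below a point of $h_b(0)$, and every $f(x)$ lies below a point of $h_b(Ax-b)$. Hence (2.3.1) is equivalent to (i).

Assume (2.3.1) and let $v\notin H$. Then $v\notin H+\varepsilon e$ for some $\varepsilon>0$. The inequality $v+y\|Ax-b\|e<f(x)$ is therefore impossible for $\|Ax-b\|<\delta$. For large $y$ it is impossible for the other $x$ too, since $f$ is bounded above. Thus $V\setminus H\subset D_b\subset V\setminus\operatorname{int}H$, which gives (iii) and hence (iv).

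Finally, suppose that $w=\lim f(x_n)\notin H$, where $Ax_n\to b$, and let every $\psi(\cdot,y)$ be continuous at $0$. If $v<w$, then for each $y$ we have $v+\psi(Ax_n-b,y)<f(x_n)$ for large $n$. So the open set $w-\operatorname{cor}V_+$ misses $D_b=D_b+V_+$. It contains a boundary point $w-te$ of $H$, with $t>0$. Hence strong duality fails. □

Concavity is needed for any positive result.

**2.4. Example.** Let $X$ be nonreflexive and $V=Q=\mathbb R$. Choose $A\in X^*$ and $x_0$ with $\|A\|=\|x_0\|=Ax_0=1$. By the Eberlein–Šmulian theorem, the unit ball of $\ker A$ contains a sequence $(y_n)$ without weak cluster points. Let $(r_n)$ enumerate the positive rationals, put $x_n=r_nx_0+y_n$, and define
$$f(\pm x_n)=1-\tfrac1n-r_n,\qquad f(x)=-\|x\|\ \text{ for all other }x.$$
The sequence $(x_n)$ has no weak cluster point, and $f\ge-\|\cdot\|$. Hence $f$ is weakly upper semicontinuous. It has all the properties in Definition 2.1 except concavity. At every $b\in\mathbb R$ the value function is smaller than $1-|b|$ and has upper limit $1-|b|$. So it is nowhere upper semicontinuous.

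We now extend the objective of a symmetric problem to $X^{**}$. Let $g^{**}$ denote the biconjugate on $X^{**}$ of a continuous convex function $g$ on $X$. The Fenchel–Rockafellar theorem expresses $(g_1+g_2)^*$ as the infimal convolution of $g_1^*$ and $g_2^*$, so $(g_1+g_2)^{**}=g_1^{**}+g_2^{**}$. By Goldstine's theorem, $(-\lambda f)^{**}$ is bounded on bounded sets. Consequently
$$\lambda F=-(-\lambda f)^{**}\qquad(\lambda\in\Lambda)$$
defines a map $F\colon X^{**}\to V$. It extends $f$ and is even, concave and norm continuous. Each $\lambda F$ is weak\* upper semicontinuous.

**2.5. Lemma.** The point $b=Ax$ is stable if and only if
$$\sup_{z\in\ker A^{**}}\lambda F(x+z)=\sup_{y\in\ker A}\lambda f(x+y)\qquad\forall\lambda\in\Lambda .$$

*Proof.* The right side is $\sigma_\lambda(b)$. By Lemma 2.3 it suffices to identify the left side with $\bar\sigma=\inf_{\delta>0}\sup_{\|q-b\|<\delta}\sigma_\lambda(q)$.

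A sequence with $Ax_n\to b$ and $\lambda f(x_n)\to\bar\sigma$ is bounded. Any weak\* cluster point $\xi$ of it satisfies $A^{**}\xi=b$ and $\lambda F(\xi)\ge\bar\sigma$.

Conversely, let $A^{**}\xi=b$ and $r<\lambda F(\xi)$. By the Fenchel–Moreau theorem, $\xi$ lies in the weak\* closure of the convex set $C=\{x'\in X\mid\lambda f(x')>r\}$. So $b$ lies in the weak closure of $A(C)$, which is its norm closure. Thus $\bar\sigma\ge r$. □

For reflexive $X$ this shows that every $b$ is stable, in agreement with [1]. The next lemma supplies the constraints in all our constructions.

**2.6. Lemma.** (a) Let $X$ be separable and let $Z\subset X^{**}$ be a weak\* closed subspace. There is a compact operator $A\colon X\to\ell_2$ with $\ker A=Z\cap X$ and $Z\subset\ker A^{**}$.

(b) Let $T\colon X\to X/N$ be a quotient map. Every equivalent norm $p$ on $X/N$ is the quotient of an equivalent norm $\tilde p$ on $X$. Hence, for an operator $\bar A$ on $X/N$ and $j=1,2$, the problems $(\bar A,-p^je)$ and $(\bar AT,-\tilde p^{\,j}e)$ have the same singular points.

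*Proof.* (a) Take a sequence $(x_i^*)$ which is weak\* dense in the unit ball of the preannihilator $Z_\perp\subset X^*$. Put $Ax=(2^{-i}x_i^*(x))_i$ and use $(Z_\perp)^\perp=Z$.

(b) Put $\tilde p(x)=\max\{p(Tx),\varepsilon\|x\|\}$, where $2\varepsilon\|\cdot\|\le p$ on $X/N$. The two problems then have the same functions $\sigma_\lambda$. □

## 3. SUBSPACES OF SINGULAR PERTURBATIONS

**3.1. Theorem (upper bound).** Let $(A,f)$ be a symmetric problem on a Banach space with $k\ge1$, and suppose that $\kappa<\infty$. Then every subspace $L\subset A(X)$ of dimension $\kappa+1$ contains a nonzero stable point.

*Proof.* Suppose first that $d<\infty$. Put $Z=\ker A^{**}$ and $W=A^{-1}(L)$. Since $Z\cap X=\ker A$,
$$\dim Z\le k+d,\qquad\dim W=\kappa+1+d=m(k+d)+1 .$$
By Lemma 2.5 we may assume $Z\ne\{0\}$. Choose $R>0$ so that $f(x)\leqq f(0)-e$ whenever $\|x\|=R$.

Let $\chi_j$ be smooth even probability densities on $Z$ whose supports shrink to $0$, and put
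$$F_j(\xi)=\int_ZF(\xi-z)\chi_j(z)\,dz .$$
Each $F_j$ is even and concave. The derivative at $0$ of the map $Z\ni z\mapsto F_j(x+z)$ is a continuous odd function of $x\in W$. Its values lie in a space of dimension $m\dim Z<\dim W$. By the Borsuk–Ulam theorem it vanishes at some $x_j\in W$ with $\|x_j\|=R$. Concavity then gives $F_j(x_j+z)\leqq F_j(x_j)$ for all $z\in Z$.

Since $F_j\to F$ uniformly on compact subsets of $W+Z$, a cluster point $x$ of $(x_j)$ satisfies
$$F(x+z)\leqq f(x)\qquad\forall z\in Z.$$
So $Ax$ is stable by Lemma 2.5. If $Ax=0$, the choice $z=-x$ would give $f(0)\leqq f(x)$, contrary to the choice of $R$.

If $d=\infty$, then $m=1$ and we identify $V$ with $\mathbb R$. Replace $X$ by $U=X/\ker A$, the operator $A$ by the induced injective operator, and $f$ by its supremum over each coset. This is a symmetric problem with the same value function, and $\dim U^{**}/U\le k$. If $U$ is reflexive, all points are stable. Otherwise the first part applies. □

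**3.2. Theorem (sharpness).** Let $X$ be separable with $k\ge1$, and let $d\in\{0,1,\dots,\infty\}$ be such that $\kappa<\infty$. There is a symmetric problem on $X$, with $A\colon X\to\ell_2$ compact and $\dim\ker A=d$, such that all nonzero points of some $\kappa$-dimensional subspace of $A(X)$ are singular.

*Proof.* Let first $d<\infty$ and put $r=k+d$. Choose subspaces $N\subset W\subset X$ of dimensions $d$ and $mr$, and a complement $Z'$ of $X$ in $X^{**}$. Put $Z=N\oplus Z'$ and $G=W\oplus Z'$. Lemma 2.6 gives $A$ with $\ker A=N$ and $Z\subset\ker A^{**}$.

Choose a linear isomorphism $(\pi_1,\dots,\pi_m)\colon W\to Z^m$ which sends each $y\in N$ to $(y,\dots,y)$. Extend each $\pi_i$ by the identity on $Z'$, so that it becomes a projection of $G$ onto $Z$. Since $N\ne Z$, there are coordinates $\zeta_1,\dots,\zeta_r$ on $Z$ whose sum vanishes on $N$. Let $B$ be a nonnegative quadratic form on $G$ with kernel $Z$. The forms
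$$R_i(\xi)=B(\xi)+\sum_{j=1}^rj^{\,i}\,\zeta_j(\pi_i\xi)^2\qquad(i=1,\dots,m)$$
are positive definite on $G$. Choose $\varepsilon>0$ with $\varepsilon\|\xi\|^2\le R_i(\xi)$ for all $i$ and all $\xi\in G$.

Let $P\colon X^{**}\to G$ be a weak\* continuous projection, and let $v_1,\dots,v_m\in\operatorname{cor}V_+$ be a basis of $V$. Define
$$f(x)=-\sum_{i=1}^m\max\{R_i(Px),\varepsilon\|x\|^2\}\,v_i .$$
Then $(A,f)$ is a symmetric problem. Write $\lambda_i=\lambda(v_i)>0$. Each $\xi\in G$ is a weak\* limit of elements of $X$ of norm at most $\|\xi\|$. Hence $\lambda F\ge-\sum_i\lambda_iR_i$ on $G$, with equality on $W$.

Suppose that $x\in W$ and that $Ax$ is stable. By Lemma 2.5, the unique minimizer $z(\lambda)$ of $\sum_i\lambda_iR_i(x+z)$ over $z\in Z$ belongs to $N$. With $w_{ij}=\zeta_j(\pi_ix)$ we have
$$\zeta_j(z(\lambda))=-\frac{\sum_i\lambda_ij^{\,i}w_{ij}}{\sum_i\lambda_ij^{\,i}}.\tag{3.2.1}$$
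The sum of these rational functions over $j$ vanishes for all $\lambda\in\Lambda$. By homogeneity it vanishes on an open set of vectors $(\lambda_1,\dots,\lambda_m)$, and hence identically. For $i\ge2$ take $\lambda_1=1$, $\lambda_i=t$ and the other weights zero. We obtain
$$\sum_{j=1}^rw_{ij}+\sum_{j=1}^r\frac{w_{1j}-w_{ij}}{1+tj^{\,i-1}}=0 .$$
The poles are distinct, so $w_{ij}=w_{1j}$ for all $j$. By (3.2.1), all the vectors $\pi_ix$ equal $-z(\lambda)\in N$. The choice of the isomorphism now gives $x\in N$.

Thus all nonzero points of $A(W)$ are singular, and $\dim A(W)=mr-d=\kappa$.

Let now $d=\infty$, so that $m=1$ and $\kappa=k$. By a theorem of Johnson and Rosenthal [6], an infinite-dimensional Banach space with separable bidual contains an infinite-dimensional reflexive subspace. Let $N\subset X$ be such a subspace. Since $N^{\perp\perp}=N$, the space $X/N$ has codimension $k$ in its bidual. Apply the first part to $X/N$ with $d=0$ and $v_1=e$, and then use Lemma 2.6(b). □

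**3.3. Remark.** Evenness cannot be dropped from Theorem 3.1. Let $X$ be separable, let $z\in X^{**}\setminus X$, and let $A$ be injective with $A^{**}z=0$. Let $W\subset X$ be any finite-dimensional subspace, with a Euclidean norm $|\cdot|$. On $G=W\oplus\mathbb Rz$ put $R(w+tz)=|w|^2+t^2$. Take $P$ as above and $\varepsilon>0$ with $2\varepsilon\|\cdot\|^2\le R$. Then
$$f(x)=-\max\{R(Px-z),\varepsilon\|x\|^2\}$$
satisfies $F(w+z)>f(w)$ for all $w\in W$. Lemmas 2.3 and 2.5 do not use evenness, so all points of $A(W)$ are singular.

## 4. PROBLEMS WITH A GAP AT EVERY NONZERO PERTURBATION

We have $\kappa=\infty$ when $k=\infty$, and also when $1\le k<\infty$, $m\ge2$ and $d=\infty$. In both cases we need to control coordinates along a subspace which may be uncomplemented. The following nonlinear lifting takes the place of a projection.

Let $M$ be a proper closed subspace of $X$, and let $T\colon X\to U=X/M$ be the quotient map. Let $g_1,g_2,\dots\in X^*$ have linearly independent restrictions to $M$. Then the maps
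$$T_n=(T,g_1,\dots,g_n)\colon X\to U\times\mathbb R^n\qquad(n\ge0)$$
are onto.

**4.1. Lemma (lifting).** Let norms on $X$ be given with $C_0\|\cdot\|\ge|\cdot|_1\ge|\cdot|_2\ge\dots\ge\|\cdot\|$. There are continuous odd functions $a_n\colon U\to\mathbb R$ and continuous seminorms $s_n$ on $U$ with the following properties.

(a) The functions $s_n+a_n$ and $s_n-a_n$ are sublinear.

(b) The sets $\Gamma_n(u)=T_n^{-1}(u,a_1(u),\dots,a_n(u))$ satisfy
$$\inf_{x\in\Gamma_n(u)}|x|_n\le(1+2^{-n})\inf_{x\in\Gamma_{n-1}(u)}|x|_n .$$
In particular, each $\Gamma_n(u)$ contains a point of norm at most $3C_0\|u\|$.

(c) If $M$ is reflexive and the norms $|\cdot|_n$ are Fréchet differentiable off $0$, then $a_n$ and $s_n$ are Fréchet differentiable off $0$.

*Proof.* Suppose that the functions with indices below $n$ are constructed, and put $w(u)=(u,a_1(u),\dots,a_{n-1}(u))$. Let $\nu(w,t)$ be the quotient of $|\cdot|_n$ under $T_n$, where $w\in U\times\mathbb R^{n-1}$ and $t\in\mathbb R$. Choose $c$ with $|t|\le c\,\nu(w,t)$, and then $K>c$ with $(K+c)/(K-c)\le1+2^{-n}$. The function
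$$\alpha(w)=\min_t\,[K\nu(w,t)+t]$$
is continuous and sublinear. Define
$$a_n(u)=\tfrac12[\alpha(w(u))-\alpha(-w(u))].$$

Let $t_\pm$ minimize $K\nu(w,t)\pm t$. The minimal values are $\alpha(\pm w)$. Substituting each minimizer into the other expression gives
$$t_+\le\tfrac12[\alpha(w)-\alpha(-w)]\le t_-.$$
Moreover,
$$(K-c)\,\nu(w,t_\pm)\le\alpha(\pm w)\le(K+c)\min_t\nu(w,t).$$
Convexity of $\nu(w,\cdot)$ now yields the inequality in (b). The last assertion of (b) follows from the monotonicity of the norms and from $\prod_n(1+2^{-n})<3$.

The function $\alpha$ is a supremum of functionals $u^*(u)+\sum_{i<n}c_it_i$, where all $|c_i|$ are bounded by one constant $C$. By the induction hypothesis, $c_ia_i+Cs_i$ is sublinear. Hence
$$\beta(u)=\alpha(w(u))+C\sum_{i<n}s_i(u)$$
is continuous and sublinear. Put $s_n(u)=\frac12[\beta(u)+\beta(-u)]$. Then $(s_n\pm a_n)(u)=\beta(\pm u)$, which proves (a).

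Under the hypotheses of (c), the infimum in $\alpha(w)=\inf\{K|x|_n+g_n(x)\mid T_{n-1}x=w\}$ is attained at some $x_0$, and $x_0\ne0$ if $w\ne0$. Lift an increment $h$ to a vector $x_h$ with $\|x_h\|=O(\|h\|)$. Then
$$0\le\alpha(w+h)+\alpha(w-h)-2\alpha(w)\le K\big(|x_0+x_h|_n+|x_0-x_h|_n-2|x_0|_n\big)=o(\|h\|).$$
So the convex function $\alpha$ is Fréchet differentiable off $0$, and (c) follows by the chain rule. □

**4.2. Theorem (non-quasi-reflexive spaces).** Let $X$ be separable with $k=\infty$, and let $d\in\{0,1,\dots,\infty\}$. There are an equivalent norm $p$ on $X$ and a compact operator $A\colon X\to\ell_2$ of infinite rank, with $\dim\ker A=d$, such that every nonzero $b\in A(X)$ is singular for the problem $(A,-pe)$.

*Proof.* We use the theorem of Davis and Johnson ([2], p. 362). It states that a non-quasi-reflexive space contains a basic sequence, bounded away from $0$, which splits into infinitely many infinite subsequences with uniformly bounded partial sums. We call these subsequences *columns*.

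By Sobczyk's theorem (see [7]), a bounded $c_0$-valued operator on a subspace of a separable space extends to the whole space. So the coefficient functionals extend to a bounded weak\* null sequence in $X^*$.

Divide the columns into two infinite families. Let $(x_n)$ list the vectors of the first family in their original order. Let $g_n$ be their extended functionals, and let $I_1,I_2,\dots\subset\mathbb N$ be the index sets of these columns. Let $M$ be the closed span of $(x_n)$, and define $U,T,T_n$ as above. The $g_n$ separate the points of $M$.

For the $j$-th column of the second family, let $\xi_j\in X^{**}$ be a weak\* cluster point of its partial sums. The sequence $(\xi_j)$ is bounded, and
$$(t_j)\in\ell_1,\quad\sum_jt_j\xi_j\in X+M^{\perp\perp}\quad\Longrightarrow\quad t_j=0\ \ \forall j.\tag{4.2.1}$$
Indeed, write the sum as $x+\eta$ with $x\in X$ and $\eta\in M^{\perp\perp}$. Every extended functional $g$ of the $j$-th column of the second family gives $t_j=g(x)$, and these values tend to $0$.

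*Step 1: a lifting with small coordinates.* Take increasing finite-dimensional subspaces $U_j\subset U$ with dense union. The norms
$$\|x\|_l=\|x\|+\sup_{i\ge l}|g_i(x)|$$
are at most $C_0\|x\|$ for some $C_0$, and they decrease pointwise to $\|x\|$. For fixed $n$, their quotients under $T_n$ decrease to the quotient of $\|\cdot\|$. By Dini's theorem the convergence is uniform on compact sets. We can therefore choose $0=l_0<l_1<\cdots$ so that

* every $I_i$ contains infinitely many $l_j$;
* on $U_j\times\mathbb R^{l_{j-1}}$, the quotient of $\|\cdot\|_{l_j}$ under $T_{l_{j-1}}$ is at most $1+1/j$ times the quotient of $\|\cdot\|$.

Apply Lemma 4.1 with $|\cdot|_n=\|\cdot\|_{l_j}$ for $l_{j-1}<n\le l_j$. We claim that
$$\lim_{j\to\infty}a_{l_j}(u)=0\qquad\forall u\in U.\tag{4.2.2}$$

Fix $u$ and write $n=l_{j-1}$, $l=l_j$ and $w=(u,a_1(u),\dots,a_n(u))$. Let $\nu$ and $\nu'$ be the quotients of $\|\cdot\|$ and $\|\cdot\|_l$ under $T_n$. Then $\nu(w)\le3C_0\|u\|$. By lifting the difference between $u$ and a nearest point of $U_j$, we can write $w=w'+w''$ with
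$$w'\in U_j\times\mathbb R^n,\qquad\nu(w'')\le2\operatorname{dist}(u,U_j).$$
Hence, as $j\to\infty$,
$$\nu'(w)\le(1+1/j)\,\nu(w')+C_0\,\nu(w'')\le\nu(w)+o(1).$$
Every $x\in\Gamma_l(u)$ satisfies $\|x\|_l\ge\nu(w)+|a_l(u)|$. Lemma 4.1(b) therefore gives
$$\nu(w)+|a_l(u)|\le\nu'(w)\prod_{i>n}(1+2^{-i})\le\nu(w)+o(1),$$
which proves (4.2.2).

*Step 2: coordinates which no nonzero vector has.* Choose $u_i^*\in U^*$ which separate the points of $U$ and satisfy $\|u_i^*\|\le2^{-i}$. Put $\tilde a_n=a_n+u_i^*$ for $n\in I_i$. The functions $s_n\pm\tilde a_n$ are sublinear.

The partial sums of the columns are uniformly bounded, so the vectors $\sum_{l\le n}(\tilde a_l-a_l)(u)\,x_l$ have norm $O(\|u\|)$ uniformly in $n$. Adding them to the points given by Lemma 4.1(b), we find $C_1$ such that for all $u$ and $n$ there is $x'\in X$ with
$$Tx'=u,\qquad\|x'\|\le C_1\|u\|,\qquad g_l(x')=\tilde a_l(u)\quad(l\le n).\tag{4.2.3}$$

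On the other hand, for each $x\ne0$ there is an $n$ with $g_n(x)\ne\tilde a_n(Tx)$. For $x\in M$ this holds because the $g_n$ separate the points of $M$. Otherwise choose $i$ with $u_i^*(Tx)\neq0$. Along the indices $l_j\in I_i$ we have $g_{l_j}(x)\to0$, whereas $\tilde a_{l_j}(Tx)\to u_i^*(Tx)$ by (4.2.2).

*Step 3: the norm.* Choose $\delta_n>0$ with
$$\sum_n\delta_n\Big(\|g_n\|+\sup_{\|u\|\le1}\big(s_n(u)+|\tilde a_n(u)|\big)\Big)<\infty.$$
Put
$$r(x)=\sum_n\delta_n|g_n(x)-\tilde a_n(Tx)|,\qquad p_0(x)=C_1\|Tx\|+\sum_n\delta_ns_n(Tx)+r(x).$$
Each function $s_n(Tx)+|g_n(x)-\tilde a_n(Tx)|$ is even and is the maximum of two sublinear functions. So $p_0$ is a continuous seminorm, and $p=\max\{\|\cdot\|,p_0\}$ is an equivalent norm.

Let $x\ne0$. By Step 2, $r(x)>0$. Take $x'$ as in (4.2.3), with $u=Tx$ and $n$ so large that $r(x')<r(x)/3$. The vector $y=x'-x$ belongs to $M$, and
$$p(x')=p_0(x')\le p(x)-r(x)+r(x'),\qquad\sum_n\delta_n|g_n(y)|\le r(x)+r(x').$$
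Consequently
$$p(x+y)+\tfrac12\sum_n\delta_n|g_n(y)|<p(x).\tag{4.2.4}$$

*Step 4: the constraint.* Define an operator on $X^{**}$ by
$$\Theta\eta=\theta\sum_n\delta_n\,\eta(g_n)\,\xi_n,$$
where $\theta>0$ is so small that $\|\Theta\|<1$ and $\theta p^{**}(\xi_n)\le\frac12$ for all $n$. It is the adjoint of an operator on $X^*$. Hence $I+\Theta$ is a weak\* homeomorphism, and $Z=(I+\Theta)M^{\perp\perp}$ is weak\* closed.

Suppose that $\eta\in M^{\perp\perp}$ and $\eta+\Theta\eta\in X$. By (4.2.1), $\eta(g_n)=0$ for all $n$. Then $\eta\in X\cap M^{\perp\perp}=M$, and so $\eta=0$. Taking $z=y+\Theta y$ with $y$ as in (4.2.4), we conclude that
$$Z\cap X=\{0\},\qquad\inf_{z\in Z}p^{**}(x+z)<p(x)\quad\forall x\in X\setminus\{0\}.\tag{4.2.5}$$
Lemmas 2.6(a) and 2.5 now prove the theorem for $d=0$.

For general $d$, choose a closed subspace $N\subset M$ of dimension $d$. By (4.2.1), $X+N^{\perp\perp}$ has infinite codimension in $X^{**}$, so $X/N$ is not quasi-reflexive. Apply the case $d=0$ to $X/N$ and use Lemma 2.6(b). □

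**4.3. Corollary.** An infinite-dimensional separable Banach space $X$ is not quasi-reflexive if and only if there are an equivalent norm $p$ and a total subspace $E\subset X^*$ such that
$$\sup\{x^*(x)\mid x^*\in E,\ x^*\le p\text{ on }X\}<p(x)\qquad\forall x\ne0 .$$

*Proof.* By the Hahn–Banach theorem the supremum equals $\inf_{z\in E^\perp}p^{**}(x+z)$. If $k=\infty$, take $E=Z_\perp$ in (4.2.5). Conversely, given $p$ and $E$, Lemma 2.6(a) with $Z=E^\perp$ yields an injective $A$ for which all nonzero points of $A(X)$ are singular for $(A,-p)$. By Lemma 2.5 and Theorem 3.1 this is impossible for $k<\infty$. □

On a quasi-reflexive space, Theorem 3.1 excludes such behaviour for scalar problems of infinite rank, whatever the kernel. A second objective makes it possible.

**4.4. Theorem (several objectives).** Let $X$ be separable with $1\le k<\infty$, and let $m\ge2$. Let $v_1,v_2\in\operatorname{cor}V_+$ be linearly independent. There are equivalent norms $p_1,p_2$ on $X$ and a compact operator $A\colon X\to\ell_2$, with infinite-dimensional kernel and range, such that every nonzero $b\in A(X)$ is singular for the problem $(A,-p_1v_1-p_2v_2)$.

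*Proof.* The space $X^*$ is separable. A space with separable dual has an equivalent norm which is Fréchet differentiable off $0$ ([4], Chapter II), and we give $X$ such a norm. By [6], as in Theorem 3.2, there is an infinite-dimensional reflexive subspace $M\subset X$. The norm of $U=X/M$ is Fréchet differentiable off $0$, by the argument used for Lemma 4.1(c).

The space $U$ is nonreflexive. Fix $\zeta\in U^{**}\setminus U$. Lemma 2.6(a) gives an injective compact operator $\bar A\colon U\to\ell_2$ with $\bar A^{**}\zeta=0$. Put $A=\bar AT$.

*Step 1: the norms.* Choose a biorthogonal system $(x_n,g_n)$ in $M\times X^*$ with $\|x_n\|\le1$. Apply Lemma 4.1 with $|\cdot|_n=\|\cdot\|$ and put $t_n(x)=g_n(x)-a_n(Tx)$. Since $M$ is reflexive, weak compactness gives a point of $\bigcap_n\Gamma_n(u)$ of norm at most $3\|u\|$. Adding $\sum_n\tau_nx_n$ to it, we see that whenever $|\tau_n|\le2^{-n}\|u\|$ for all $n$, there is an $x$ with
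$$Tx=u,\qquad\|x\|\le4\|u\|,\qquad t_n(x)=\tau_n\ \ \forall n.\tag{4.4.1}$$

Choose $u_n^*\in U^*$ so that $(2^nu_n^*)$ is a dense sequence in the unit sphere of $U^*$. We use the homogeneous form of Huber's function,
$$\Omega(t,\rho)=\max_{|c|\le1}\Big[ct+\tfrac12(1-c^2)\rho\Big]\qquad(\rho\ge0).$$
For $\rho>0$ and $|t|\le\rho$ it equals $\rho/2+t^2/(2\rho)$. Take $\delta_n>0$ with
$$\sum_n\delta_n\Big(1+\|g_n\|+\sup_{\|u\|\le1}\big(s_n(u)+|a_n(u)|\big)\Big)<\infty.$$
Writing $u=Tx$, define
$$\begin{aligned}
p_1^0(x)&=4\|u\|+\sum_n\frac{\delta_n}{n}\Big[s_n(u)+\Omega\big(t_n(x),\|u\|\big)\Big],\\
p_2^0(x)&=4\|u\|+\sum_n\delta_n\Big[s_n(u)+\Omega\big(t_n(x)-u_n^*(u),\|u\|\big)\Big].
\end{aligned}$$
The function $s_n-ca_n$ is sublinear for $|c|\le1$. Hence each bracket is an even supremum of sublinear functions of $x$, that is, a seminorm. So $p_i=\max\{\|\cdot\|,p_i^0\}$, $i=1,2$, are equivalent norms on $X$.

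*Step 2: the scalarized values.* For $\mu>0$ let
$$\nu_\mu(u)=\inf_{Tx=u}\big(p_1(x)+\mu p_2(x)\big).$$
This is an equivalent norm on $U$. For $u\ne0$ the convex function
$$t\mapsto\tfrac1n\,\Omega(t,\|u\|)+\mu\,\Omega\big(t-u_n^*(u),\|u\|\big)$$
is minimized at $\tau_n=n\mu\,u_n^*(u)/(1+n\mu)$, where both terms are in their quadratic range. By (4.4.1), all these minimizers are realized by a single $x$ with $Tx=u$, at which $p_i=p_i^0$. Therefore
$$\nu_\mu(u)=B_1(u)+\mu B_2(u)+\sum_n\delta_n\,\frac{\mu}{1+n\mu}\,\frac{u_n^*(u)^2}{2\|u\|},\tag{4.4.2}$$
where
$$B_1=4\|\cdot\|+\sum_n\frac{\delta_n}{n}\Big(s_n+\tfrac12\|\cdot\|\Big),\qquad B_2=4\|\cdot\|+\sum_n\delta_n\Big(s_n+\tfrac12\|\cdot\|\Big).$$
All terms are Fréchet differentiable off $0$, and their local Lipschitz constants are summable. Thus $\nu_\mu$ is Fréchet differentiable off $0$, and (4.4.2) may be differentiated termwise.

*Step 3: no nonzero point is stable.* Suppose that $b=\bar Au$ is stable and $u\ne0$. For $\lambda\in\Lambda$ we have
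$$\sigma_\lambda\circ\bar A=-\lambda(v_1)\,\nu_\mu,\qquad\mu=\lambda(v_2)/\lambda(v_1).$$
These ratios fill a nondegenerate interval $J$, because $v_1,v_2$ are independent and the convex set $\Lambda$ spans $V^*$.

Let $\mu\in J$. By Lemma 2.3, $b$ is stable for the scalar problem $(\bar A,-\nu_\mu)$. Lemma 2.5 gives the first inequality below. Fréchet differentiability and Goldstine's theorem give the second:
$$\nu_\mu(u)\le\nu_\mu^{**}(u+t\zeta)\le\nu_\mu(u)+t\,\zeta\big(\nu_\mu'(u)\big)+o(|t|)\qquad(t\to0).$$
Hence $\zeta(\nu_\mu'(u))=0$. By (4.4.2),
$$\zeta(B_1'(u))+\mu\,\zeta(B_2'(u))+\sum_n\delta_n\omega_n\frac{\mu}{1+n\mu}=0\qquad\forall\mu\in J,\tag{4.4.3}$$
where
$$\omega_n=\frac{u_n^*(u)}{\|u\|}\,(\zeta-\gamma u)(u_n^*),\qquad\gamma=\frac{\zeta\big(\|\cdot\|'(u)\big)}{2\|u\|}.$$

The sequence $(\omega_n)$ is bounded. So the left side of (4.4.3) is holomorphic in $\mu$ on the connected open set $\mathbb C\setminus\{0,-1,-\frac12,-\frac13,\dots\}$, and it vanishes there identically. Its residue at $-1/n$ is $-\delta_n\omega_n/n^2$. Hence $\omega_n=0$ for all $n$.

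Thus each $u_n^*$ is annihilated by $u$ or by $\zeta-\gamma u$. Both vectors are nonzero, since $\zeta\notin U$. But the union of two closed hyperplanes cannot contain a dense subset of the unit sphere of $U^*$. This contradicts the choice of $(u_n^*)$. □
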